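# APT Investors, AIPT Prices: Costly Complexity and the Number of Priced Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Artificial intelligence pricing theory (AIPT) conjectures that many factors are needed to price assets. We derive this property in equilibrium. In a one-period economy, mean-variance investors absorb a random supply of $P$ assets and pay a common cost $\tau>0$ per unit of Shannon information in their portfolios. For every positive definite return covariance matrix, their standardized pricing errors are white noise of variance $\tau$, up to a relative entropy no larger than the non-Gaussianity of supply. This bound is sharp and does not depend on the size of supply. If supply is log-concave, every model with $o(P)$ factors, selected from $e^{o(P)}$ fixed candidates, leaves an expected squared pricing error at least of order $\tau P$, even when a few factors carry almost all the risk. We also drop the cost function. With Gaussian supply and arbitrary signals, bounded information is compatible with bounded Sharpe ratios if and only if the cube roots of the eigenvalues of supply risk are summable.

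## 1 Introduction

Ross's (1976) APT comes with a reason why a few factors should suffice. If a few factors carry the common risk, large premia elsewhere would be near-arbitrages, and investors would trade them away. Chamberlain and Rothschild (1983) and Kozak et al. (2018) sharpen this argument into a prediction: the stochastic discount factor (SDF) should be close to the span of the leading principal components of returns.

Didisheim, Ke, Kelly, and Malamud (2024, DKKM henceforth) find otherwise. Their largest model earns an out-of-sample Sharpe ratio of 3.7, while five principal components earn about 1.3. They propose the AIPT, under which a great many factors are priced, and they work out how ridge estimators behave in such a world. The AIPT is, however, an assumption about the data-generating process. It has no counterpart to Ross's argument. Why would a market set prices this way?

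In this paper, we show that the market is complex when investors pay for complexity. Such an investor ignores any direction in which the reward is small. But someone must absorb supply in every direction, so prices adjust until every direction is worth modeling. The required reward is set by the cost of complexity, and it does not shrink with the variance of the direction.

### 1.1 Equilibrium Behavior of Factor Models

Our investors have mean-variance preferences and pay $\tau$ for each nat of information that their portfolios contain about supply. The return covariance matrix is arbitrary, and prices need not be linear in supply. Supply enters the main result through one number, its relative entropy $D$ from the Gaussian law with the same mean and covariance.

Theorem 3 shows that an investor's standardized pricing errors are within relative entropy $D$ of independent $N(0,\tau)$ noise. For Gaussian supply, $D=0$, and three consequences follow.

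1. Every fixed set of $K$ linearly independent factors has an expected squared Sharpe ratio of at least $\tau K$. This includes the lowest-variance principal components.
2. The best of $e^L$ fixed models with $K$ factors leaves an expected squared pricing error of at least $\tau(P-2K-6L)$.
3. With $T$ observations of Gaussian returns and a fixed $\tau$, the squared Sharpe ratio of a suitably tuned ridge SDF on all assets grows at least in proportion to $\min(P,T)$.

The theorem gives versions of these bounds for every finite $D$. None of them requires a flat covariance spectrum. In particular, the spectrum that DKKM use to represent the APT produces many priced factors once premia are set in equilibrium.

### 1.2 Findings under Other Frictions

We then ask how much depends on the cost function. Theorem 4 keeps Gaussian supply but allows arbitrary signals. Let $\lambda_j$ be the eigenvalues of the covariance of supply, measured in units of risk. Without frictions, Sharpe ratios stay bounded in a large market when $\sum_j\lambda_j<\infty$. With bounded information, the necessary and sufficient condition is $\sum_j\lambda_j^{1/3}<\infty$.

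Theorem 5 treats fully informed investors who must pick a $K$-factor model from a fixed menu. It bounds the share of the market's squared Sharpe ratio that their models can capture. Proposition 6 shows how investors with cheap complexity weaken the main result.

### 1.3 Literature Review

Martin and Nagel (2022) show that high-dimensional learning generates predictability in sample but not out of sample. The premia in our economy can be earned out of sample. Da et al. (2024) and Chen et al. (2025) quantify limits to learning, and the latter also derive excess volatility. Molavi et al. (2024) and Ellis et al. (2026) study equilibria with restricted statistical models. Andrei et al. (2019) obtain a factor zoo from many proxies for one omitted portfolio.

Levy (1978) and Merton (1987) show that under-diversified investors price idiosyncratic risk; see also Dello Preite et al. (2024). Theorem 5 carries their idea to arbitrary menus of factor models. Alphas with covariance proportional to that of returns appear as a prior in Pástor and Stambaugh (2000), and Kozak et al. (2020) argue against such priors. Here this law is an equilibrium outcome.

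Our cost function is that of Sims (2003). In Mondria (2010), Kacperczyk et al. (2016), and Miao and Su (2023), investors pay to learn about payoffs but respond to prices for free. Our investors pay for any response to expected returns.

Several of our tools are known. The optimality conditions in Lemma 1 come from Csiszár (1974), Matějka and McKay (2015), and Caplin et al. (2019). The Gaussian best response is reverse water-filling, as in Kőszegi and Matějka (2020). The link between equilibrium and a planner's problem follows Angeletos and Sastry (2025), and the Jacobian argument in Lemma 2 is familiar from Talagrand (1996). The economic logic descends from Grossman and Stiglitz (1980). Our contribution is the equilibrium inequality in Theorem 3 and the bounds on factor models in Theorems 3–5.

Section 2 sets up the economy, Section 3 presents the main result, Section 4 varies the friction, and Section 5 concludes. Proofs are in the Appendix.

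## 2 Economic Framework

### 2.1 Assets and Investors

**Assumption 1** *There are $P$ risky assets. Their supply $x\in\mathbb R^P$ is random, with finite second moments and a nonsingular covariance matrix. Given $x$, excess returns $F$ have mean $\mu(x)$ and a fixed positive definite covariance matrix $\Sigma$.*

The assets may be stocks or linearly independent characteristic-managed portfolios. Supply is net of noise trader demand. Excess returns are payoffs less prices, so finding prices amounts to finding the function $\mu$.

**Assumption 2** *There is a unit mass of price-taking investors. Each chooses a strategy, meaning a conditional law of her portfolio $w$ given $x$ with $E\|w\|^2<\infty$, to maximize*

$$E\Big[w'\mu-\frac\gamma2w'\Sigma w\Big]-\frac\tau\gamma\,\mathcal I(w;x),\tag{1}$$

*where $\gamma,\tau>0$ and $\mathcal I$ is mutual information. Aggregate demand is $E[w|x]$.*

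An *equilibrium* is a square-integrable function $\mu$ and an optimal strategy with $E[w|x]=x$. Using a common strategy loses no generality, because a mixture of optimal strategies is optimal.

The penalty measures model complexity. For example, selecting $K$ of $M$ factors and giving each a $b$-bit weight uses at most $K(\log M+b\log2)$ nats.

Appendix C gives an exact interpretation. Each investor generates a random list of candidate portfolios and adopts one, at a cost logarithmic in the time at which it arrives. When $\tau=1/T$, this cost corresponds to the multiple-testing hurdle $t^2>2\log n$ for the $n$-th candidate.

### 2.2 Performance Metrics

We work in Sharpe ratio units:

$$y=\Sigma^{-1/2}\mu,\qquad u=\gamma\Sigma^{1/2}w,\qquad \xi=\gamma\Sigma^{1/2}x.$$

Write $Y=\operatorname{Cov}(y)$ and $\Lambda=\operatorname{Cov}(\xi)$, and let $\lambda_1\ge\dots\ge\lambda_P$ be the eigenvalues of $\Lambda$.

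A *$K$-factor model* is a $K$-dimensional subspace $V$ of portfolios in these units. Let $\Pi_V$ be the orthogonal projection on $V$, and define

$$SR(V)=\|\Pi_Vy\|,\qquad MaxSR=\|y\|,\qquad PE(V)=MaxSR^2-SR(V)^2.$$

Thus $SR(V)$ is the Sharpe ratio of the model's tangency portfolio, and $PE(V)$ is the weighted sum of squared alphas of Gibbons et al. (1989). A model or a menu of models is *fixed* if it does not depend on the realization of $x$.

Without frictions, the equilibrium is $y=\xi$. We write $SR_0^2=E\|\xi\|^2$ for its expected squared Sharpe ratio.

An investor who holds $w$ acts as if expected returns were $\gamma\Sigma w$. Her standardized *pricing error* is

$$\alpha=\Sigma^{-1/2}(\mu-\gamma\Sigma w)=y-u,\qquad \Omega=\operatorname{Cov}(\alpha).$$

### 2.3 Estimator

To study out-of-sample performance, suppose that $x$ is drawn once and that, given $x$, returns $F_1,\dots,F_T$ are i.i.d. $N(\mu,\Sigma)$. An econometrician uses factors $W'F_t$, where $W$ is a fixed matrix with any number of columns. Let $\Sigma_W=W'\Sigma W$, and let $\hat\Sigma_W$ be the factors' centered sample covariance with divisor $T$. For $z>0$, set

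$$\hat w=W(zI+\hat\Sigma_W)^{-1}W'\bar F,\qquad d=\operatorname{tr}\big(\Sigma_W(zI+\Sigma_W)^{-1}\big),$$

where $\bar F$ is the sample mean. By the Sherman–Morrison formula, $\hat w$ is a positive multiple of the ridge SDF portfolio of DKKM. We measure its performance by

$$\widehat{SR}=\frac{E[\hat w'\mu\mid\hat\Sigma_W]}{E[\hat w'\Sigma\hat w\mid\hat\Sigma_W]^{1/2}}.$$

### 2.4 The Non-Gaussianity of Supply

Let $KL$ denote relative entropy, and define

$$D=D(x)=KL\big(\operatorname{Law}(x)\,\big\|\,N(E x,\operatorname{Cov}x)\big).$$

Invertible affine maps leave $D$ unchanged. Hence $D(\xi)=D(x)$, and $D$ depends neither on the size of supply nor on the concentration of its eigenvalues. Three cases are useful.

- Suppose $x$ is a $k$-dimensional vector with non-Gaussianity $D_0$, embedded linearly in $\mathbb R^P$, plus independent nondegenerate Gaussian noise. Then $D\le D_0$ by data processing, however small the noise.
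- If $x$ is an invertible linear image of $P$ independent shocks, each with non-Gaussianity at most $\delta$, then $D\le\delta P$.
- If $x$ has a log-concave density, then $D\le C_0P$ for a universal constant $C_0$. This is the entropy form (Bobkov and Madiman, 2011) of the slicing theorem of Klartag and Lehec (2025).

## 3 AIPT as an Equilibrium Outcome

### 3.1 Equilibrium

**Proposition 1** *Under Assumptions 1 and 2, an equilibrium exists, and its expected returns $\mu(x)$ are almost surely unique.*

**Proposition 2** *If, in addition, supply is Gaussian, then*

$$y-E\xi=Y^{1/2}\Lambda^{-1/2}(\xi-E\xi),\qquad Y^{1/2}=\tfrac12\big(\Lambda^{1/2}+(\Lambda+4\tau I)^{1/2}\big).$$

*In particular, $\Lambda+\tau I\preceq Y\preceq\Lambda+2\tau I$.*

We have no such formula for other supply laws. Prices may be nonlinear, and optimal strategies in problems of this kind are often discrete (Rose, 1994; Jung et al., 2019). The next theorem does not require solving for either.

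### 3.2 The Equilibrium Behavior of Factor Models

**Theorem 3** *Let Assumptions 1 and 2 hold, with $D<\infty$. Every equilibrium has the following properties.*

*i. Pricing errors are close to white noise:*

$$KL\big(\operatorname{Law}(u,\alpha)\,\big\|\,\operatorname{Law}(u)\otimes N(0,\tau I)\big)\le D.\tag{2}$$

*The right side cannot be replaced by $aD$ for any constant $a<1$.*

*ii. $\Omega\preceq\tau I$ and $\det\Omega\ge\tau^Pe^{-D}$. Every fixed $K$-factor model satisfies $E[SR(V)^2]\ge\tau Ke^{-D/K}$. In particular,*

$$E[MaxSR^2]\ge\tau Pe^{-D/P}.$$

*iii. Let $\mathcal V$ be a fixed menu of at most $e^L$ models, each with at most $K$ factors. Then*

$$E\Big[\min_{V\in\mathcal V}PE(V)\Big]\ge\tau\big(Pe^{-D/P}-2K-6L\big),$$

$$E\Big[\max_{V\in\mathcal V}SR(V)^2\Big]\le\big(SR_0+\sqrt{\tau K}+\sqrt{2\tau L}\big)^2.$$

*iv. There is a universal $c_0>0$ with the following property. In the setting of Section 2.3, if $1\le d\le c_0T$, then with probability at least $1-e^{-c_0T}$,*

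$$\widehat{SR}\ge\frac13\left(d\,\frac{\bar\tau^2T}{1+\bar\tau T}\right)^{1/2},\qquad\bar\tau=\tau e^{-D/d}.$$

#### 3.2.1 Pricing Errors

Neither $\Sigma$ nor $\Lambda$ appears in the bounds of parts *i* and *ii*. For each $t>0$, all but $D/t$ eigenvalues of $\Omega$ lie between $\tau e^{-t}$ and $\tau$. With Gaussian supply, $\mu-\gamma\Sigma w$ is exactly $N(0,\tau\Sigma)$ and is independent of $w$. If also $\tau=1/T$, then $E\|\alpha\|^2=P/T$. The complexity ratio of DKKM is then the equilibrium amount of mispricing.

The theorem also shows that few-factor pricing is fragile. If supply lies exactly in a $k$-dimensional subspace, there is an equilibrium in which $k$ factors price every asset. Now add arbitrarily small Gaussian noise, as in Section 2.4. The expected squared Sharpe ratio becomes at least $\tau(P-D_0)$.

#### 3.2.2 Small and Large Models

Part *iii* lets the researcher choose her model after seeing the true expected returns. If she picks $K$ factors from a fixed zoo of $M$, we can take $L=K\log M$. When $D=O(P)$, she cannot remove the pricing error unless $K$ is at least of order $P/\log M$.

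Part *iv* shows that the remaining premia can be learned. With $W=I$, the penalty $z$ can be chosen to give any $d\in(0,P)$. Fix $\tau$ and keep $D$ and $SR_0$ bounded. Then $\widehat{SR}^2$ grows at least in proportion to $\min(P,T)$, while the Sharpe ratios in any menu of bounded $K$ and $L$ remain bounded. Investors leave this gap open because it is the payment for complexity.

### 3.3 Illustrating the Theory

We use the two covariance spectra of DKKM, with $x\sim N(0,s^2I)$.

#### 3.3.1 Calibration 1: A Flat Spectrum

If $\Sigma=I$, Proposition 2 makes the premia i.i.d. centered Gaussian. Up to scale, this is the law of premia that DKKM assume in their AIPT calibration.

#### 3.3.2 Calibration 2: A Concentrated Spectrum

Let the eigenvalues of $\Sigma$ be $j^{-2}$, as in their APT calibration. Without frictions, five principal components account for more than 88% of $E[MaxSR^2]$. With costly complexity, Proposition 2 bounds their share by

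$$\frac{SR_0^2+10\tau}{SR_0^2+\tau P}.$$

Take monthly returns, an annualized frictionless Sharpe ratio of 0.5, $\tau=1/360$, and $P=3{,}600$. The share is then below 0.5%, although the same five components still account for more than 88% of variance.

## 4 Sensitivity to the Friction

This section keeps Assumption 1 and replaces Assumption 2. Equilibrium still requires a square-integrable $\mu$, optimal portfolios, and market clearing.

### 4.1 Sensitivity to the Information Technology

Suppose each investor observes a signal $s$, drawn from some conditional law given $x$, and holds the optimal portfolio $u=E[y|s]$. The signal may be given to her or bought under any cost function. Heterogeneity is covered by including her type in $s$.

**Theorem 4** *Suppose supply is Gaussian, and let $0<\bar{\mathcal I}<\infty$.*

*i. In every equilibrium with $\mathcal I(s;x)\le\bar{\mathcal I}$, every fixed model with $K\ge0$ factors satisfies*

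$$E[PE(V)]\ge\frac1{4\bar{\mathcal I}^2}\Big(\sum_{j>K}\lambda_j^{1/3}\Big)^3.$$

*ii. There are a signal with $\mathcal I(s;x)\le\bar{\mathcal I}$ and an equilibrium in which*

$$E\|y-\xi\|^2=\frac1{4\bar{\mathcal I}^2}\Big(\sum_j\lambda_j^{1/3}\Big)^3.$$

*iii. If $s$ is a private sample of $T$ independent $N(\mu,\Sigma)$ returns, every equilibrium has*

$$E[MaxSR^2]\ge T^{-2/3}\sum_j\lambda_j^{1/3}.$$

Fix a sequence $\lambda_j$, let supply have mean zero, and let $P\to\infty$. By parts *i* and *ii*, information and $E[MaxSR^2]$ can both stay bounded if and only if $\sum_j\lambda_j^{1/3}<\infty$. For eigenvalues $j^{-a}$, this requires $a>3$, compared with $a>1$ without frictions. In Calibration 2, no information technology with bounded $\bar{\mathcal I}$ preserves the APT's bound on pricing errors.

### 4.2 Sensitivity to the Menu of Models

Now suppose investors observe $\mu$ for free. Each must select one model from a fixed menu $\mathcal V$ and may hold any portfolio in it. Define

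$$\mathcal M=\sup E[\xi'G],$$

where the supremum is over couplings of $\xi$ with $G\sim N(0,I)$. For Gaussian supply, $\mathcal M\ge\sum_j\lambda_j^{1/2}$.

**Theorem 5** *Suppose $\mathcal V$ has at most $e^L$ models, each with at most $K$ factors, and that together they span $\mathbb R^P$. An equilibrium exists, and every equilibrium satisfies*

$$\frac{E[\max_{V\in\mathcal V}SR(V)^2]}{E[MaxSR^2]}\le\frac{SR_0^2}{\mathcal M^2}\big(\sqrt K+\sqrt{2L}\big)^2.$$

*If supply has a density, then almost surely at least $P/K$ models tie for the highest Sharpe ratio in the menu.*

In Calibration 1, the ratio is at most $(\sqrt K+\sqrt{2L})^2/P$. For small $K$ and $L$, many models perform equally well and all fall far short of the large model. This is the pattern in the benchmark comparison of DKKM.

### 4.3 Sensitivity to Cheap Complexity

Finally, return to (1), with finitely many investor types that have masses $m_i>0$, summing to one, and costs $\tau_i\ge0$.

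**Proposition 6** *i. If every $\tau_i\ge\tau>0$ and $D<\infty$, every equilibrium has $\det Y\ge\tau^Pe^{-D}$.*

*ii. If supply is Gaussian, equilibrium expected returns exist and are unique. In an eigenbasis of $\Lambda$, the matrix $Y$ is diagonal, and its entries are the positive solutions of*

$$\sum_im_i(Y_j-\tau_i)_+=\sqrt{\lambda_jY_j}.\tag{3}$$

If a share $m$ of investors has zero cost and the rest pay $\tau$, then $Y_j\ge\min(\tau,\lambda_j/m^2)$. Costless investors therefore remove the floor in thinly supplied directions. It survives wherever $\lambda_j\ge m^2\tau$.

## 5 Conclusion

We have given an equilibrium reason for the AIPT. When all investors pay a common Shannon cost and $D=O(P)$, the number of priced directions is proportional to the number of assets, whatever the covariance spectrum. Within this model, the success of large factor models is evidence about the cost of complexity, and it is compatible with a few factors carrying nearly all risk.

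Our economy is static, preferences are mean-variance, and the covariance matrix is exogenous. We explain why many factors are priced, and we leave the origin of the covariance spectrum open.

## References

Andrei, D., J. Cujean, and M. Fournier, "The low-minus-high portfolio and the factor zoo," CEPR Discussion Paper 14153, 2019.

Angeletos, G.-M. and K. Sastry, "Inattentive economies," *Journal of Political Economy*, 2025.

Bobkov, S. and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Transactions on Information Theory*, 2011.

Caplin, A., M. Dean, and J. Leahy, "Rational inattention, optimal consideration sets, and stochastic choice," *Review of Economic Studies*, 2019.

Chamberlain, G. and M. Rothschild, "Arbitrage, factor structure, and mean-variance analysis on large asset markets," *Econometrica*, 1983.

Chen, Z., B. Kelly, and S. Malamud, "Limits to (machine) learning," arXiv:2512.12735, 2025.

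Csiszár, I., "On an extremum problem of information theory," *Studia Scientiarum Mathematicarum Hungarica*, 1974.

Da, R., S. Nagel, and D. Xiu, "The statistical limit of arbitrage," NBER Working Paper 33070, 2024.

Dello Preite, M., R. Uppal, P. Zaffaroni, and I. Zviadadze, "Cross-sectional asset pricing with unsystematic risk," Working Paper, 2024.

Didisheim, A., S. Ke, B. Kelly, and S. Malamud, "APT or 'AIPT'? The surprising dominance of large factor models," NBER Working Paper 33012, 2024.

Ellis, A., M. Piccione, and S. Zhang, "Equilibrium information aggregation under machine learning," arXiv:2607.13670, 2026.

Gibbons, M., S. Ross, and J. Shanken, "A test of the efficiency of a given portfolio," *Econometrica*, 1989.

Grossman, S. and J. Stiglitz, "On the impossibility of informationally efficient markets," *American Economic Review*, 1980.

Jung, J., J. H. Kim, F. Matějka, and C. Sims, "Discrete actions in information-constrained decision problems," *Review of Economic Studies*, 2019.

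Kacperczyk, M., S. Van Nieuwerburgh, and L. Veldkamp, "A rational theory of mutual funds' attention allocation," *Econometrica*, 2016.

Klartag, B. and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geometric and Functional Analysis*, 2025.

Koltchinskii, V. and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 2017.

Kőszegi, B. and F. Matějka, "Choice simplification: A theory of mental budgeting and naive diversification," *Quarterly Journal of Economics*, 2020.

Kozak, S., S. Nagel, and S. Santosh, "Interpreting factor models," *Journal of Finance*, 2018.

Kozak, S., S. Nagel, and S. Santosh, "Shrinking the cross-section," *Journal of Financial Economics*, 2020.

Levy, H., "Equilibrium in an imperfect market: A constraint on the number of securities in the portfolio," *American Economic Review*, 1978.

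Li, C. T. and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Transactions on Information Theory*, 2018.

Martin, I. and S. Nagel, "Market efficiency in the age of big data," *Journal of Financial Economics*, 2022.

Matějka, F. and A. McKay, "Rational inattention to discrete choices: A new foundation for the multinomial logit model," *American Economic Review*, 2015.

Merton, R., "A simple model of capital market equilibrium with incomplete information," *Journal of Finance*, 1987.

Miao, J. and D. Su, "Asset market equilibrium under rational inattention," *Economic Theory*, 2023.

Molavi, P., A. Tahbaz-Salehi, and A. Vedolin, "Model complexity, expectations, and asset prices," *Review of Economic Studies*, 2024.

Mondria, J., "Portfolio choice, attention allocation, and price comovement," *Journal of Economic Theory*, 2010.

Pástor, Ľ. and R. Stambaugh, "Comparing asset pricing models: An investment perspective," *Journal of Financial Economics*, 2000.

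Rose, K., "A mapping approach to rate-distortion computation and analysis," *IEEE Transactions on Information Theory*, 1994.

Ross, S., "The arbitrage theory of capital asset pricing," *Journal of Economic Theory*, 1976.

Sims, C., "Implications of rational inattention," *Journal of Monetary Economics*, 2003.

Talagrand, M., "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, 1996.

# Appendix

## A Road Map

- Section B contains three auxiliary lemmas.
- Section C gives the random search interpretation of (1).
- Section D proves Propositions 1, 2, and 6.
- Section E proves Theorem 3.
- Sections F and G prove Theorems 4 and 5.

Throughout, $G$ denotes a standard Gaussian vector, independent of the other variables unless a coupling is specified.

## B Auxiliary Results

### B.1 The Investor's Problem

Fix a square-integrable function $y$ of $\xi$. For a strategy $\kappa(du|\xi)$, the objective (1) equals $\gamma^{-1}\big(\frac12E\|y\|^2-\tau\mathcal L(\kappa)\big)$, where

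$$\mathcal L(\kappa)=\frac1{2\tau}E\|y-u\|^2+\mathcal I(u;\xi).$$

For a probability measure $q$ on $\mathbb R^P$, define

$$f_q(a)=\int e^{-\|a-v\|^2/2\tau}q(dv),\qquad\ell(q)=-E\log f_q(y),$$

$$\rho_v=\frac{e^{-\|y-v\|^2/2\tau}}{f_q(y)},\qquad\kappa_q(dv|\xi)=\rho_v\,q(dv).$$

**Lemma 1** *(a) If $q$ minimizes $\ell$, then $\kappa_q$ is optimal. If $\kappa$ is optimal and $q$ is the law of $u$, then $q$ minimizes $\ell$ and $\kappa=\kappa_q$.*

*(b) If $\ell(q)<\infty$, then $q$ minimizes $\ell$ if and only if $E\rho_v\le1$ for all $v$.*

*(c) Under an optimal strategy, $\alpha=y-u$ satisfies*

$$E[e^{h'\alpha}\mid u]\le e^{\tau\|h\|^2/2}\quad\text{for all }h.\tag{4}$$

*Hence $E[\alpha|u]=0$ and $\Omega\preceq\tau I$.*

*(d) The function $\psi_q(a)=\|a\|^2/2+\tau\log f_q(a)$ is smooth and convex. Under $\kappa_q$,*

$$E[u|\xi]=\nabla\psi_q(y),\qquad\operatorname{Cov}(u|\xi)=\tau\nabla^2\psi_q(y).$$

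*Moreover, $h'\nabla^2\psi_q(a)h>0$ for all $a$ unless $h'v$ is constant $q$-almost surely.*

**Proof.** (a) Let $\kappa$ be any kernel, with marginal $\bar\kappa$. Since $E\,KL(\kappa\|q)=\mathcal I(u;\xi)+KL(\bar\kappa\|q)$, we have

$$\mathcal L(\kappa)+KL(\bar\kappa\|q)=\ell(q)+E\,KL(\kappa\|\kappa_q),$$

with all four terms in $[0,\infty]$. Taking $\kappa=\kappa_q$ gives $\mathcal L(\kappa_q)\le\ell(q)$. Taking $q=\bar\kappa$ gives $\ell(\bar\kappa)+E\,KL(\kappa\|\kappa_{\bar\kappa})=\mathcal L(\kappa)$. Any kernel with finite $\mathcal L$ has finite second moments, and $u=0$ has finite $\mathcal L$. Thus $\inf\mathcal L=\inf\ell<\infty$, and both claims follow.

(b) If $q$ is a minimizer, comparison with $(1-t)q+t\delta_v$ gives $E[t^{-1}\log(1+t(\rho_v-1))]\le0$. For $t\le1/2$ the integrand is at least $-2\log2$, so Fatou's lemma gives $E\rho_v\le1$. Conversely, if this holds for all $v$, then for any $\tilde q$,

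$$\ell(q)-\ell(\tilde q)=E\log\frac{f_{\tilde q}(y)}{f_q(y)}\le\int E\rho_v\,\tilde q(dv)-1\le0.$$

(c) By (a), the pair $(\xi,u)$ has density $\rho_v$ with respect to the product of its marginals. So $\rho_v$ is the conditional density of $\xi$ given $u=v$, relative to $\operatorname{Law}(\xi)$. Completing the square gives

$$e^{h'(y-v)}\rho_v=e^{\tau\|h\|^2/2}\rho_{v+\tau h}.$$

Taking expectations and using (b) proves (4). Expanding at $h=0$ gives the two moment statements.

(d) We have $\psi_q(a)/\tau=\log\int e^{a'v/\tau}e^{-\|v\|^2/2\tau}q(dv)$, a log-Laplace transform that is finite everywhere. Its first two derivatives give the mean and covariance of the tilted measure, which is equivalent to $q$. □

### B.2 Two Inequalities

**Lemma 2** *Let $\psi$ be smooth on $\mathbb R^P$ with a positive definite Hessian. Suppose that $y$ and $\xi=\nabla\psi(y)$ are square integrable, $D(\xi)<\infty$, and $H=E\nabla^2\psi(y)$ is finite. Then $y$ has a density, and*

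$$D(y)\le D(\xi)+\log\det H+\tfrac12\log\det Y-\tfrac12\log\det\Lambda.$$

**Proof.** The map $\nabla\psi$ is injective with a nonsingular Jacobian, so it is a diffeomorphism onto an open set. Since $\xi$ has a density $p_\xi$, the vector $y$ has density

$$p_y(a)=p_\xi(\nabla\psi(a))\det\nabla^2\psi(a).$$

Concavity of $\log\det$ gives $E\log p_y(y)\le E\log p_\xi(\xi)+\log\det H$. Now use $D(y)=E\log p_y(y)+\frac12\log\det(2\pi eY)$ and the same identity for $\xi$. □

The next lemma is a standard maximal inequality.

**Lemma 3** *Suppose $Ee^{h'\alpha}\le e^{\tau\|h\|^2/2}$ for all $h$. For any fixed menu of at most $e^L$ subspaces of dimension at most $K$,*

$$E\max_V\|\Pi_V\alpha\|^2\le\tau(\sqrt K+\sqrt{2L})^2.$$

**Proof.** Let $0<t<1$. Averaging the hypothesis over $h=\sqrt{t/\tau}\,\Pi_VG$ gives $E\exp(t\|\Pi_V\alpha\|^2/2\tau)\le(1-t)^{-K/2}$. Sum over $V$, apply Jensen's inequality, and use $-\log(1-t)\le t/(1-t)$ to get

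$$E\max_V\|\Pi_V\alpha\|^2\le\tau\Big(\frac{2L}t+\frac K{1-t}\Big).$$

Taking the infimum over $t$ proves the claim. □

## C Random Search Interpretation of the Cost

We use the construction of Li and El Gamal (2018). An investor first chooses a law $q$. Candidate portfolios $v_1,v_2,\dots$, drawn independently from $q$, arrive at the times $\Gamma_n$ of a unit-rate Poisson process, so that $\Gamma_n/n\to1$. She then sees $y$ and adopts one candidate at cost $(\tau/\gamma)\log\Gamma_n$. Her payoff, multiplied by $\gamma$, is

$$\tfrac12\|y\|^2-\tau\log\tilde\Gamma_n,\qquad\tilde\Gamma_n=\Gamma_ne^{\|y-v_n\|^2/2\tau}.$$

By the mapping theorem, the points $(\tilde\Gamma_n,v_n)$ form a Poisson process with intensity $f_q(y)\,dt\,\kappa_q(dv|\xi)$. The best candidate therefore has law $\kappa_q$, and its $\tilde\Gamma_n$ is exponential with rate $f_q(y)$. Her expected payoff is a constant minus $\tau\ell(q)/\gamma$. By Lemma 1(a), her optimal strategies coincide with those under (1).

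## D Proofs of Propositions 1, 2, and 6

**Proof of Proposition 1.** For a square-integrable function $\zeta$ of $\xi$, define

$$\Phi(\zeta)=\inf\big\{\tfrac12E\|u\|^2+\tau\mathcal I(u;\xi):E[u|\xi]=\zeta\big\}.$$

Call the minimand the cost of the strategy. Mutual information is convex in the kernel, so $\Phi$ is convex. The strategy $u=\zeta+G$ shows that

$$0\le\Phi(\zeta)\le\tfrac{1+\tau}2E\|\zeta\|^2+\tfrac P2.$$

Hence $\Phi$ is continuous on $L^2$ and has a subgradient $y\in L^2$ at $\zeta=\xi$.

The infimum at $\zeta=\xi$ is attained. Indeed, along a minimizing sequence the laws of $(\xi,u)$ are tight and $u$ is uniformly integrable. The constraints $E[(u-\xi)g(\xi)]=0$, for bounded continuous $g$, pass to weak limits, and the cost is weakly lower semicontinuous.

For any strategy, with $\zeta=E[u|\xi]$,

$$E[y'u]-\tfrac12E\|u\|^2-\tau\mathcal I(u;\xi)\le E[y'\zeta]-\Phi(\zeta)\le E[y'\xi]-\Phi(\xi).$$

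The minimizer attains the right side. It is therefore optimal at $y$, and it clears the market.

For uniqueness, let $(y,\kappa)$ and $(\tilde y,\tilde\kappa)$ be equilibria. Both strategies clear the market, so at either price function they earn the same expected return. Optimality forces their costs to be equal, and so $\kappa$ is optimal at $\tilde y$ as well.

Let $q$ be the marginal of $\kappa$. Lemma 1 gives $\nabla\psi_q(y)=\xi=\nabla\psi_q(\tilde y)$. Since $\Lambda$ is nonsingular, $q$ is not supported on a hyperplane. Thus $\nabla^2\psi_q\succ0$, the gradient is injective, and $y=\tilde y$. □

**Proof of Propositions 2 and 6, ii.** Translating $y$, $u$, and $\xi$ by the same constant changes neither $\mathcal L$ nor market clearing, so assume $E\xi=0$. Work in an eigenbasis of $\Lambda$.

The function $t\mapsto\sum_im_i(t-\tau_i)_+/\sqrt t$ increases continuously and strictly from $0$ to $\infty$ on $(\min_i\tau_i,\infty)$. So (3) has a unique positive solution, and $Y_j>\min_i\tau_i$. Set $y_j=\sqrt{Y_j/\lambda_j}\,\xi_j$.

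For a type with $\tau_i>0$, take $q=N(0,(Y-\tau_iI)_+)$. Then $E\rho_v$ is a product over coordinates. The $j$-th factor equals one if $Y_j>\tau_i$, and otherwise equals

$$\exp\big(v_j^2(Y_j-\tau_i)/2\tau_i^2\big)\le1.$$

By Lemma 1, $\kappa_q$ is optimal. Its mean demand in coordinate $j$ is $(1-\tau_i/Y_j)_+y_j$. This formula also holds when $\tau_i=0$, since then $u=y$. Equation (3) is therefore market clearing.

The cost comparison in Proposition 1, summed over types, shows that each of these strategies is optimal at any other equilibrium price $\tilde y$. If the lowest cost is zero, that type holds $y=\tilde y$. Otherwise that type's $q$ is nondegenerate, and injectivity of $\nabla\psi_q$ gives $y=\tilde y$.

With one type, (3) reads $Y_j-\tau=\sqrt{\lambda_jY_j}$, which gives the formula in Proposition 2. Squaring gives $Y_j=\lambda_j+2\tau-\tau^2/Y_j$, and the bounds follow from $Y_j>\tau$. □

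**Proof of Proposition 6, i.** Let $u_i$ be the portfolio of type $i$ and $\psi_i$ its function from Lemma 1(d). Put $\psi=\sum_im_i\psi_i$, so that $\xi=\nabla\psi(y)$. The Hessian of $\psi$ is positive definite, since otherwise $h'\xi$ would be constant for some $h\ne0$.

By Lemma 1(c), $\operatorname{Cov}(u_i)=\operatorname{Cov}(y,u_i)$. Hence

$$H=\sum_i\frac{m_i}{\tau_i}E\operatorname{Cov}(u_i|\xi)\preceq\frac1\tau\sum_im_i\operatorname{Cov}(u_i)=\frac1\tau\operatorname{Cov}(y,\xi).$$

Also, $\det\operatorname{Cov}(y,\xi)\le(\det Y\det\Lambda)^{1/2}$. Lemma 2 now gives $0\le D(y)\le D+\log\det(Y/\tau)$. □

## E Proof of Theorem 3

Let $q$ be the law of $u$, and write $U=\operatorname{Cov}(u)$ and $C=E\operatorname{Cov}(u|\xi)$. As in Proposition 1, $\xi=\nabla\psi_q(y)$ and $\nabla^2\psi_q\succ0$. In particular, $C=\tau E\nabla^2\psi_q(y)\succ0$.

### E.1 The Key Inequality

We first prove

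$$D(y)+\log\det(\tau\Omega^{-1})\le D.\tag{5}$$

Market clearing gives $U=\Lambda+C$. Lemma 1(c) gives $Y=U+\Omega$ and $\operatorname{Cov}(y,u)=U$. Since $y$ is a function of $\xi$ and $E[u|\xi]=\xi$, we also have $\operatorname{Cov}(y,\xi)=U$.

Regressing $y$ on $\xi$ therefore gives $Y\succeq U\Lambda^{-1}U$. Equivalently,

$$\Omega\succeq\Omega_0:=U\Lambda^{-1}U-U=U\Lambda^{-1}C=C+C\Lambda^{-1}C\succ0.$$

This has two consequences. First,

$$\frac{\det Y}{\det\Omega}=\det(I+U^{1/2}\Omega^{-1}U^{1/2})\le\frac{\det(U+\Omega_0)}{\det\Omega_0}=\frac{\det U}{\det C}.$$

Second,

$$\det\Omega\ge\det\Omega_0=\frac{\det U\det C}{\det\Lambda}.$$

Eliminating $\det U$ yields

$$(\det C)^2\det Y\le(\det\Omega)^2\det\Lambda.$$

Substituting this into Lemma 2, with $H=C/\tau$, proves (5).

### E.2 Part ii

Let $\omega_j$ be the eigenvalues of $\Omega$. Lemma 1(c) gives $\omega_j\le\tau$. Since $D(y)\ge0$, inequality (5) gives $\sum_j\log(\tau/\omega_j)\le D$, which is the determinant bound.

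Let $0\preceq B\preceq I$ be fixed, with $b=\operatorname{tr}B>0$, and let $b_j\in[0,1]$ be its diagonal entries in an eigenbasis of $\Omega$. Since $E[yy']\succeq\Omega$, the arithmetic-geometric mean inequality gives

$$E[y'By]\ge\sum_jb_j\omega_j\ge\tau b\exp\Big(-\frac1b\sum_jb_j\log\frac\tau{\omega_j}\Big)\ge\tau be^{-D/b}.\tag{6}$$

Taking $B=\Pi_V$ completes part *ii*.

### E.3 Part i

Given $u=v$, the density of $y$ is $p_y(a)e^{-\|a-v\|^2/2\tau}/f_q(a)$. Its ratio to the $N(v,\tau I)$ density is $(2\pi\tau)^{P/2}p_y(a)/f_q(a)$, which does not involve $v$. The left side of (2) therefore equals

$$E\log p_y(y)+\tfrac P2\log(2\pi\tau)+\ell(q)=KL\big(\operatorname{Law}(y)\,\|\,q*N(0,\tau I)\big).$$

Because $q$ minimizes $\ell$, replacing it by $N(Ey,(Y-\tau I)_+)$ cannot lower this quantity. With $Y_j$ the eigenvalues of $Y$, we obtain the upper bound

$$D(y)+\frac12\sum_{j:Y_j<\tau}\Big(\frac{Y_j}\tau-1+\log\frac\tau{Y_j}\Big).$$

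Since $Y\succeq\Omega$, the ordered eigenvalues satisfy $Y_j\ge\omega_j$. Also $\omega_j\le\tau$. The bound is thus at most $D(y)+\frac12\log\det(\tau\Omega^{-1})$, which is at most $D$ by (5).

To prove sharpness, let $\eta$ be uniform on $[-\sqrt3,\sqrt3]^P$ and let $\xi=\epsilon\eta$. Then $D=D(\eta)\in(0,\infty)$ for every $\epsilon>0$. Moreover, $\operatorname{Cov}(\eta)=I$ and $Ee^{h'\eta}\le e^{\|h\|^2/2}$.

The Donsker–Varadhan inequality, applied against the product of the marginals of $(u,\eta)$, gives

$$\mathcal I(u;\xi)\ge E\Big[\frac{u'\eta}{\sqrt\tau}-\frac{\|u\|^2}{2\tau}\Big].$$

An optimal strategy does at least as well as $u=0$. Using market clearing twice,

$$\epsilon\sqrt\tau P=\sqrt\tau E[u'\eta]\le\tfrac12E\|u\|^2+\tau\mathcal I(u;\xi)\le E[y'u]=\epsilon E[y'\eta].$$

Since $y-\xi=E[\alpha|\xi]$, we also have $E\|y\|^2\le P(\epsilon+\sqrt\tau)^2$. Hence

$$E\|y-\sqrt\tau\eta\|^2\le P\big((\epsilon+\sqrt\tau)^2-\tau\big)\to0\quad\text{as }\epsilon\to0.$$

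Furthermore, $E\|u\|^2=E[y'\xi]\to0$. So $(u,\alpha)\to(0,\sqrt\tau\eta)$ in $L^2$. Relative entropy is jointly weakly lower semicontinuous, so the left side of (2) converges to $D$.

### E.4 Part iii

Put $a_V=(I-\Pi_V)u$. Then

$$PE(V)=\|\alpha\|^2-\|\Pi_V\alpha\|^2-Z_V,\qquad Z_V=-2a_V'\alpha-\|a_V\|^2.$$

Applying (4) with $h=-a_V/\tau$ gives $Ee^{Z_V/2\tau}\le1$. Summing over $V$ and using Jensen's inequality gives $E\max_VZ_V\le2\tau L$. Part *ii* gives $E\|\alpha\|^2=\operatorname{tr}\Omega\ge\tau Pe^{-D/P}$. The first bound now follows from Lemma 3 and

$$(\sqrt K+\sqrt{2L})^2+2L\le2K+6L.$$

For the second bound, $y=\xi+E[\alpha|\xi]$ implies

$$\max_VSR(V)\le\|\xi\|+E\big[\max_V\|\Pi_V\alpha\|\,\big|\,\xi\big].$$

Take $L^2$ norms and apply Lemma 3.

### E.5 Part iv

We use the following bound of Koltchinskii and Lounici (2017). Let $\hat Q$ be the sample second moment of $n$ i.i.d. $N(0,Q)$ vectors, and let $r=\operatorname{tr}Q/\|Q\|$. For $t\ge1$, with probability at least $1-e^{-t}$,

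$$\|\hat Q-Q\|\le C_1\|Q\|\max\big\{\sqrt{r/n},\,r/n,\,\sqrt{t/n},\,t/n\big\},$$

where $C_1$ is universal.

Let $A=(zI+\Sigma_W)^{-1/2}$ and $Q=A\Sigma_WA$, so that $\|Q\|\le1$ and $\operatorname{tr}Q=d$. The matrix $A\hat\Sigma_WA$ is distributed as $(n/T)\hat Q$ with $n=T-1$. Take $t=c_0T\ge1$. For a small enough universal $c_0$, with probability at least $1-e^{-c_0T}$,

$$\|A(\hat\Sigma_W-\Sigma_W)A\|\le C_1\sqrt{2c_0}+c_0\le\tfrac12.$$

Define

$$B=\Sigma^{1/2}W(zI+\Sigma_W)^{-1}W'\Sigma^{1/2},$$

and define $\hat B$ in the same way with $\hat\Sigma_W$ in place of $\Sigma_W$. Then $0\preceq B\preceq I$ and $\operatorname{tr}B=d$. On the event above, $\frac23B\preceq\hat B\preceq2B$.

By normality, $\Sigma^{-1/2}\bar F=y+G/\sqrt T$, with $x$, $G$, and $\hat\Sigma_W$ independent. Thus $\Sigma^{1/2}\hat w=\hat B(y+G/\sqrt T)$. On the same event, (6) gives

$$a:=E[\hat w'\mu\mid\hat\Sigma_W]=\operatorname{tr}(\hat BE[yy'])\ge\tfrac23\bar\tau d.$$

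Since $\hat B^2\preceq2\hat B$, we also have

$$E[\hat w'\Sigma\hat w\mid\hat\Sigma_W]=\operatorname{tr}(\hat B^2E[yy'])+\frac{\operatorname{tr}\hat B^2}T\le2a+\frac{4d}T.$$

The ratio $a^2/(2a+4d/T)$ is increasing in $a$. Therefore $\widehat{SR}>0$ and

$$\widehat{SR}^2\ge\frac{d\,\bar\tau^2T}{3\bar\tau T+9}\ge\frac d9\,\frac{\bar\tau^2T}{1+\bar\tau T}.$$

This completes the proof of Theorem 3. □

## F Proof of Theorem 4

*Part i.* Choose an orthonormal basis of $V^\perp$ that diagonalizes the compression of $\Lambda$ to $V^\perp$. In this basis the coordinates $\xi_j$, $j\le P-K$, are independent Gaussians. By eigenvalue interlacing, their ordered variances satisfy $\tilde\lambda_j\ge\lambda_{j+K}$. Put $Y_j=\operatorname{Var}(y_j)$.

Since $u=E[y|s]$ and $E[u|\xi]=\xi$,

$$\operatorname{Cov}(u_j,\xi_j)=\tilde\lambda_j,\qquad\operatorname{Var}(u_j)=\operatorname{Cov}(y_j,u_j)=\operatorname{Cov}(y_j,\xi_j)\le(Y_j\tilde\lambda_j)^{1/2}.$$

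The squared correlation $r_j^2$ of $u_j$ with $\xi_j$ is therefore at least $(\tilde\lambda_j/Y_j)^{1/2}$. Independence of the $\xi_j$, data processing, and the Gaussian maximum entropy bound give

$$\bar{\mathcal I}\ge\sum_j\mathcal I(u_j;\xi_j)\ge-\frac12\sum_j\log(1-r_j^2)\ge\frac12\sum_j(\tilde\lambda_j/Y_j)^{1/2}.$$

By Hölder's inequality,

$$\sum_j\tilde\lambda_j^{1/3}\le\Big(\sum_j(\tilde\lambda_j/Y_j)^{1/2}\Big)^{2/3}\Big(\sum_jY_j\Big)^{1/3}\le(2\bar{\mathcal I})^{2/3}E[PE(V)]^{1/3}.$$

*Part ii.* Work in an eigenbasis of $\Lambda$, and let $b_j=2\bar{\mathcal I}\lambda_j^{1/3}/\sum_k\lambda_k^{1/3}$. Set

$$s_j=\xi_j+\sqrt{\lambda_j/b_j}\,G_j,\qquad y_j=\xi_j+(\xi_j-E\xi_j)/b_j.$$

Then $E[y|s]=s$, so the market clears. Moreover,

$$\mathcal I(s;x)=\frac12\sum_j\log(1+b_j)\le\bar{\mathcal I},\qquad E\|y-\xi\|^2=\sum_j\frac{\lambda_j}{b_j^2},$$

and the last sum equals the stated expression.

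*Part iii.* Mutual information is at most the expected relative entropy of the signal's conditional law from any fixed law. Choosing $N(0,\Sigma)^{\otimes T}$ gives $\mathcal I(s;x)\le\frac T2E\|y\|^2$. Apply part *i* with $K=0$ and this value of $\bar{\mathcal I}$. □

## G Proof of Theorem 5

Let $\theta(a)=\max_{V\in\mathcal V}\|\Pi_Va\|$. This is a norm because the menu spans $\mathbb R^P$. The optimal portfolios are the vectors $\Pi_Vy$ for which $\|\Pi_Vy\|=\theta(y)$.

For each $\xi$, let $y$ be the minimum-norm maximizer of $a'\xi-\theta(a)^2/2$. The first-order condition says that $\xi$ is a convex combination of the optimal portfolios. Assign investors to models using the minimum-norm vector of such weights. These selections are measurable, and $\|y\|$ is at most a constant times $\|\xi\|$. Hence an equilibrium exists.

In any equilibrium, $\|u\|^2=y'u=\theta(y)^2$. Write $S=E[\theta(y)^2]$. Market clearing gives

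$$S=E[y'\xi]\le SR_0\,E[MaxSR^2]^{1/2}.$$

Couple $G$ with $\xi$ in any way, and draw $u$ independently of $G$ given $\xi$. Since $u$ lies in a model from the menu, Lemma 3 gives

$$E[\xi'G]=E[u'G]\le E[\theta(y)\theta(G)]\le S^{1/2}(\sqrt K+\sqrt{2L}).$$

Taking the supremum over couplings and combining the two displays,

$$\frac S{E[MaxSR^2]}\le\frac{SR_0^2}S\le\frac{SR_0^2}{\mathcal M^2}(\sqrt K+\sqrt{2L})^2.$$

Finally, $\xi$ lies in the span of the optimal models. Subfamilies of $\mathcal V$ span only finitely many proper subspaces, and a vector with a density avoids all of them almost surely. The optimal models therefore span $\mathbb R^P$, so there are at least $P/K$ of them. □
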